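# Exact Constants and an Adaptivity Gap in Swap-Agnostic Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In swap-agnostic forecasting, each value that the forecaster uses is answered by its own hypothesis. For binary half-Brier loss and $K$ hypotheses, a recent reduction to online regression attains the optimal order $T^{1/3}(\ln K)^{2/3}$. We determine how much room remains.

We compute leading constants of the minimax expected regret against adaptive adversaries, for any fixed number of outcomes, as $K\to\infty$ with $\ln K=o(T)$. Under log loss, one constant covers this whole range. Every smooth proper loss with positive curvature has two different constants, one for $K$ below a power of $T$ and one for $K$ above a larger power. For binary half-Brier loss and fixed $\gamma>0$, they are $\frac32\,12^{-2/3}$ when $K\le T^{2/9-\gamma}$ and $\frac38(7\zeta(3)/\pi^2)^{2/3}$ when $K\ge T^{1/3+\gamma}$. For the same loss, the regression reduction has the best possible constant when only a regression regret bound $1\ll R\ll T$ is known.

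We also give a fixed class of two hypotheses whose minimax half-Brier swap regret is $\Theta(T^{1/7})$ against adaptive adversaries and $O(\log^4T)$ against oblivious ones.

## 1 Introduction

Every value that a forecaster reports marks out a subsequence on which a competitor can specialize. The swap-agnostic benchmark of Gopalan et al. (2023) measures what this is worth:

$$\mathrm{SwapReg}_T=\sum_{p}\ \sup_{h\in\mathcal H}\sum_{t:\,p_t=p}\big[\ell(p,y_t)-\ell(h(x_t),y_t)\big].\tag{1}$$

We call the rounds with forecast $p$ a *bucket*, and a choice of one hypothesis per bucket a *selector*.

For binary outcomes and Lipschitz proper losses, Okoroafor (2026) bounds (1) by $\widetilde O(T^{1/3}(\ln|\mathcal H|)^{2/3})$. Dewasurendra (2026) extends this to infinite classes by running one online regressor per bucket, and proves lower bounds of matching order. That paper leaves multiclass outcomes open.

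The reduction pays one regression regret for every bucket it uses. We ask whether each of these payments is necessary. The answer depends on whether the forecaster can recover a payment by sending to the bucket later rounds on which its leading hypothesis does badly.

**Contributions.** All results concern expected regret at a known horizon.

- For a fixed number $D+1$ of outcomes and $K\to\infty$ hypotheses with $\ln K=o(T)$, the minimax regret under a smooth or logarithmic loss has order $T^{D/(D+2)}(\ln K)^{2/(D+2)}$. We find its leading constant for log loss throughout this range. For smooth losses, defined in Section 2, we find it when $K\le T^{2D/(D+2)^2-\gamma}$ and when $K\ge T^{D/(D+2)+\gamma}$. The two answers always differ (Theorem 3).

- For binary half-Brier loss, the worst class with regression regret $R$ has swap regret $(3\cdot2^{-5/3}+o(1))T^{1/3}R^{2/3}$, provided $R\to\infty$ and $R=o(T)$. Dewasurendra's algorithm attains this value unchanged (Theorem 7).

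- For the same loss, the two hypotheses $x\mapsto x$ and $x\mapsto0$ on the domain $\{0\}\cup[1/2,3/4]$ have minimax regret $\Theta(T^{1/7})$. Against oblivious adversaries it falls to $O(\log^4T)$ (Theorem 8).

We know of no earlier exact constant for (1), and no earlier polynomial separation between the two adversary models for it.

## 2 Setup and Closest Guarantees

Identify the outcomes with the vertices of $\Delta=\{\mu\in\mathbb R_{\ge0}^D:\sum_j\mu_j\le1\}$. A point $\mu$ is then both a law and its mean. Write $\Sigma(\mu)$ for its covariance. We call a proper loss *smooth* if, up to a function of $y$ alone,

$$\ell(q,y)=-F(q)-\langle\nabla F(q),y-q\rangle,$$

where $F$ is $C^2$ near $\Delta$ and $H=\nabla^2F$ is positive definite on $\Delta$. Brier and spherical losses are smooth. Half-Brier loss $(q-y)^2/2$ has $D=1$ and $H=1$. Log loss has the same form with $F$ the negative entropy, but is not smooth. Under log loss, forecasts and hypotheses take values in the interior of $\Delta$.

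Define the gain of $q$ over the true law, and the associated divergence, by

$$G_{\mu,q}(y)=\ell(\mu,y)-\ell(q,y),\qquad d(\mu,q)=-\mathbb E_\mu G_{\mu,q}.$$

For both kinds of loss, $d(\mu,q)=\Omega(|q-\mu|^2)$.

An *adaptive* adversary is the nonanticipating adversary of Dewasurendra (2026). It chooses $x_t$ from the past, sees the forecaster's distribution, and chooses $y_t$ without seeing the draw $p_t$. An *oblivious* adversary fixes all contexts and labels before play. The minimax expected values of (1) are $V_T(\mathcal H)$ and $V_T^{\rm obl}(\mathcal H)$. Forecasts need not lie on a grid.

Let $V_T(K)$ be the largest $V_T(\mathcal H)$ over classes of size $K$. The hardest such class consists of $K$ *experts* whose advice $(q_1,\dots,q_K)$ is the context.

Table 1: Coefficient of $T^{1/3}(\ln K)^{2/3}$ for binary half-Brier loss, as $K\to\infty$ with $\ln K=o(T)$.

| Guarantee | Range | Coefficient |
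|---|---|---|
| Dewasurendra (2026) with Vovk's aggregation, upper | all $K$ | $1.5$ |
| Same algorithm by Theorem 7, upper | all $K$ | $0.375$ |
| This work, exact | $K\ge T^{1/3+\gamma}$ | $0.337\ldots$ |
| This work, exact | $K\le T^{2/9-\gamma}$ | $0.286\ldots$ |

The closest lower bounds give orders of growth only (Hu et al., 2026; Okoroafor, 2026; Dewasurendra, 2026). Like them, and like Collina et al. (2026), we let the context reveal the true mean.

### 2.1 Where the prior constant is lost

With $N+1$ buckets and half-Brier regression regret $R$, Dewasurendra's bound is $(N+1)R+8T/N^2$ plus a confidence term. In expectation, the rounding term can be replaced by $T/(8N^2)$.

Aggregation gives $R=\frac14\ln K$ (Vovk, 1998), and this coefficient is optimal for external regret (Haussler et al., 1998). However, it is the cost of learning at mean $1/2$. Buckets elsewhere are cheaper, and swap regret averages their costs.

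A further saving is available with few experts. The adversary must then reuse experts across buckets, which lets the forecaster cancel the gains they earn through large deviations.

### 2.2 Relation to calibration and covering

Our upper bounds first tell the forecaster the law of the label and then apply the minimax theorem, as in Hart (2025). Foster and Hart (2023) identify the squared covering radius as the one-round cost of discretization for Brier loss. The exponent $D/(D+2)$ already appears in upper bounds for context-free swap regret (Fishelson et al., 2025).

Paying to open forecast values and paying for distance to them resembles online facility location (Meyerson, 2001). Our covering estimate follows the localization argument used to approximate convex bodies (Gruber, 1993).

An adversary that steers away from errors it wants to preserve, and stops once it has enough, is due to Qiao and Valiant (2021). Dagan et al. (2025) use the erasure of past errors to improve calibration. For binary $\ell_1$ calibration, adaptivity does not change the minimax exponent (Noarov, 2026; Zou, 2026). Theorem 8 shows that this fails for contextual swap regret.

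## 3 The Price of a Forecast Value

Define two prices at a law $\mu$:

$$v(\mu)=\lambda_{\max}\big(H^{1/2}\Sigma H^{1/2}\big),\qquad s(\mu)=\inf\big\{c>0:\ \mathbb E_\mu e^{G_{\mu,q}/c}\le1\text{ for all }q\big\}.$$

The first is the curvature ratio of van Erven et al. (2012b). The second is the reciprocal of the stochastic mixability constant at $\mu$ (van Erven et al., 2012a). Taylor expansion links them:

$$\mathbb E_\mu e^{G_{\mu,\mu+u}/c}=1+\frac{u^\top(H\Sigma H-cH)u}{2c^2}+o(|u|^2).\tag{2}$$

This is uniform for $c$ in compact subsets of $(0,\infty)$. It is uniform in $\mu\in\Delta$ for smooth losses, and on compact subsets of the interior for log loss. Thus $v$ accounts for small deviations from $\mu$, and $s$ accounts for all deviations.

**Lemma 1 (Prices).** *For a smooth loss, $v$ and $s$ are continuous on $\Delta$ and positive in its interior. They satisfy $v\le s$, strictly on a nonempty open set. For log loss, both equal one in the interior, and we extend them by one. In either case, $\mathbb E_\mu e^{G_{\mu,q}/c}\le1$ for all $q$ whenever $c>s(\mu)$.*

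Let $\theta_D$ be the limit, as $r\to0$, of $r^D$ times the least number of radius-$r$ balls covering the unit cube. Then $\theta_1=1/2$ and $\theta_2=2/\sqrt{27}$ (Kershner, 1939). For $c\ge0$, put

$$\mathsf I(c)=\int_\Delta c\,\sqrt{\det H}\,d\mu,\qquad \mathsf C(c)=\min_{x>0}\Big\{\frac{x^2}2+\frac{\theta_D\mathsf I(c)}{x^D}\Big\}=\frac{D+2}{2D}\big(D\theta_D\mathsf I(c)\big)^{2/(D+2)}.$$

A finite set $X$ of forecasts *$r$-covers* $Q$ if $\min_{p\in X}d(\mu,p)\le r^2/2$ for every $\mu\in Q$.

**Lemma 2 (Weighted covering).** *Let $c$ be continuous on $\Delta$ and positive in its interior. As $r\to0$:*

1. *Some $r$-cover $X$ of $\Delta$ has $\sum_{p\in X}c(p)\le(\theta_D\mathsf I(c)+o(1))r^{-D}$.*
2. *For a fixed convex body $Q$ in the interior of $\Delta$, every $r$-cover $X$ of $Q$ has $\sum_{p\in X\cap Q}c(p)\ge(\theta_D\mathsf I(c\mathbf 1_Q)-o(1))r^{-D}$.*

Appendices A and B prove these lemmas. Write

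$$\Lambda=\ln K,\qquad\rho=(\Lambda/T)^{1/(D+2)},\qquad T\rho^2=\Lambda\rho^{-D}=T^{D/(D+2)}\Lambda^{2/(D+2)}.$$

**Theorem 3 (Exact constants).** *Fix $D$, a smooth or logarithmic loss, and $\gamma>0$. Let $K\to\infty$ with $\ln K=o(T)$.*

1. *In all cases, $\mathsf C(v)-o(1)\le V_T(K)/(T\rho^2)\le\mathsf C(s)+o(1)$.*
2. *If $K\le T^{2D/(D+2)^2-\gamma}$, then $V_T(K)/(T\rho^2)\to\mathsf C(v)$.*
3. *If $K\ge T^{D/(D+2)+\gamma}$, then $V_T(K)/(T\rho^2)\to\mathsf C(s)$.*

By Lemma 1, the two constants coincide for log loss and differ for every smooth loss. Appendix A evaluates them in the main examples.

**Corollary 4 (Brier and log loss).** *For binary half-Brier loss,*

$$\mathsf C(v)=\tfrac32\,12^{-2/3},\qquad\mathsf C(s)=\tfrac38\big(7\zeta(3)/\pi^2\big)^{2/3}.$$

*For log loss with $K\to\infty$ and $\ln K=o(T)$, the values for two and three outcomes are, respectively,*

$$V_T(K)\sim\tfrac32(\pi/2)^{2/3}\,T^{1/3}(\ln K)^{2/3},\qquad V_T(K)\sim\big(8\pi/\sqrt{27}\big)^{1/2}\sqrt{T\ln K}.$$

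We prove the upper bounds here and the lower bounds in Section 4. A *rule* maps the transcript, the current context and a law $\mu$ to a forecast in a fixed finite set.

**Lemma 5 (From rules to forecasters).** *Let $\Phi$ be a function of the transcript. Suppose that the rule's answer to any $\mu$ increases $\Phi$ by at most $g$ in expectation over $Y\sim\mu$. Then some forecaster always plays the rule's answer to some $\mu$ and achieves $\mathbb E\Phi_T\le\Phi_0+gT$ against every adaptive adversary.*

*Proof.* On each round, form the matrix of increments whose rows are the rule's possible answers and whose columns are outcomes. Every mixture of columns has a row of value at most $g$. By the minimax theorem, some mixture of rows has value at most $g$ in every column. Play that mixture. □

**Upper bound for all $K$.** Fix $\epsilon,x>0$, and put $c=s+\epsilon$ and $r=x\rho$. Take $X$ from Lemma 2. Let $R_{p,k}$ be the regret to expert $k$ in bucket $p$, and use

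$$\Phi=\sum_{p\in X}c(p)\ln\sum_ke^{R_{p,k}/c(p)}\ \ge\ \mathrm{SwapReg}.\tag{3}$$

The rule plays some $p$ with $d(\mu,p)\le r^2/2$. For large $T$, uniform continuity gives $c(p)>s(\mu)$. With $\nu_k$ the normalized exponential weights in bucket $p$, the increment is

$$\ell(p,Y)-\ell(\mu,Y)+c(p)\ln\sum_k\nu_ke^{G_{\mu,q_k}(Y)/c(p)}.\tag{4}$$

By Jensen's inequality, its mean is at most $d(\mu,p)$. Lemma 5 gives

$$V_T(K)\le\frac{Tr^2}2+\Lambda\sum_{p\in X}c(p)\le\Big(\frac{x^2}2+\frac{\theta_D\mathsf I(c)}{x^D}+o(1)\Big)T\rho^2.\tag{5}$$

Optimize $x$ and let $\epsilon\to0$. □

**Upper bound for few experts.** We may assume that the loss is smooth. Now put $c=v+\epsilon$, and choose $r$ and $X$ as before. By (2), there is a constant $\delta>0$ such that

$$\mathbb E_\mu e^{G_{\mu,q}/c(p)}\le1\quad\text{whenever }|p-\mu|,\,|q-\mu|\le2\delta.\tag{6}$$

Partition $\Delta$ into $O(\omega^{-D})$ *zones* of diameter at most $\omega$, where $r\le\omega=o(1)$ is chosen below. In each zone, fix a reference point and order the points of $X$. An expert is *wild* for a zone on a given round if its advice is farther than $\delta$ from the reference point.

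Write $R_{p,k}=R'_{p,k}+R''_{p,k}$, where $R''_{p,k}$ collects the rounds in bucket $p$ on which $k$ is wild for the zone of $p$. Let $n_{p,k}$ count these rounds. If $|p-\mu|=O(\omega)$, an increment $Z$ of $R''_{p,k}$ is bounded and has mean at most $O(\omega^2)-\Omega(\delta^2)$. Hence there are constants $\lambda,\beta>0$ with $\mathbb Ee^{\lambda Z+\beta}\le1$ for large $T$. Set

$$L=\lceil2\beta^{-1}\ln T\rceil,\qquad\omega=(KL)^{-1/2}.$$

The assumption on $K$ ensures $r\le\omega$.

Given $\mu$, choose $p^*\in X$ with $d(\mu,p^*)\le r^2/2$ and consider its zone. The rule plays the first $p$ in this zone for which some currently wild $k$ has $n_{p,k}<L$. If there is no such point, it plays $p^*$.

A count $n_{p,k}$ can leave zero only when $n_{p',k}\ge L$ for all earlier $p'$ in the zone. Therefore each expert has at most one bucket per zone with $0<n_{p,k}<L$.

Choose $C_0$ so that every answer satisfies $d(\mu,p)\le C_0\omega^2$, and use

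$$\Phi=\sum_pc(p)\ln\sum_ke^{R'_{p,k}/c(p)}+\frac{e^{-\beta L}}\lambda\sum_{p,k}e^{\lambda R''_{p,k}+\beta n_{p,k}}+C_0\omega^2\sum_{p,k}(L-n_{p,k})_+.$$

In the first sum, a wild expert acts as though it had advised $p$. By (4) and (6), this sum grows by at most $d(\mu,p)$ in expectation. The second does not grow in expectation. The third never grows, and it falls by at least $C_0\omega^2$ when $p\ne p^*$. Thus Lemma 5 applies with $g=r^2/2$.

We have $\max_kR_{p,k}\le\max_kR'_{p,k}+\sum_k(R''_{p,k})_+$. If $n_{p,k}\ge L$, then $(R''_{p,k})_+$ is at most its term in the second sum. The other pairs contribute $O(KL\omega^{-D})$ in total. So the expected regret exceeds the right side of (5) by at most

$$O\big(|X|KT^{-2}+|X|KL\omega^2+KL\omega^{-D}\big)=O\big(\rho^{-D}+(KL)^{1+D/2}\big).$$

This is $o(T\rho^2)$ because $\Lambda\to\infty$ and $K\le T^{2D/(D+2)^2-\gamma}$. Optimize $x$ and let $\epsilon\to0$. □

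## 4 Matching Lower Bounds

The adversary always places the mean as far as possible from the forecasts already paid for. If the forecaster moves to a new region, the adversary creates a leading expert there. It then prevents the forecaster from profitably erasing that lead.

**Proposition 6.** *Let $Q$ be a convex body in the interior of $\Delta$. Consider experts $0,\dots,K$, where $K\to\infty$ and $\ln K=o(T)$. Assume one of two cases.*

- *Local case: the loss is smooth or logarithmic, and $c=v$.*
- *Global case: the loss is smooth, $K\ge T^{D/(D+2)+\gamma}$, and $c=s$.*

*For every $\eta>0$ and all large $T$, an adaptive adversary forces every forecaster to have*

$$\mathbb E\,\mathrm{SwapReg}_T\ge(1-\eta)\,\mathsf C(c\mathbf 1_Q)\,T\rho^2.$$

*In the local case, all advice lies in an $o(1)$-neighborhood of $Q$, and the bound holds for a selector that uses expert $0$ outside that neighborhood.*

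Letting $Q$ exhaust the interior completes the proof of Theorem 3. The extra expert does not affect the asymptotics.

*Proof.* Fix a small $\epsilon>0$ and let $T$ be large. Constants may depend on $\epsilon$ unless stated otherwise.

**Cells and deviations.** In the local case, put

$$A=\min\{\Lambda,\rho^{-1/4}\},\qquad a=A\rho,\qquad\delta=A^2\rho,$$

so that $\rho\ll a\ll\delta\ll1$. In the global case, put $a=1$ and let $\delta$ be a small constant fixed below. Choose $\sigma=\Theta(\delta^2)$ such that $d(\mu,p)\ge\sigma$ whenever $|p-\mu|\ge\delta/2$. Let $\bar c=\max_Qc$.

A cubic grid divides the allowed forecasts into $M=O(\rho^{-D})$ cells of diameter at most $\epsilon^2\rho$. Pick a representative $z_b$ in each cell $b$. For $\mu\in Q$ and $p\in b$,

$$d(\mu,p)\ge\min\{d(\mu,z_b),\rho^2/\epsilon\}-\epsilon\rho^2.\tag{7}$$

Indeed, suppose $d(\mu,p)<\rho^2/\epsilon$. Then $\nabla_pd=H(p)(p-\mu)$ has norm $O(\rho/\sqrt\epsilon)$ on the cell, with a constant independent of $\epsilon$.

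Call $b$ *near* $\mu$ if $|z_b-\mu|\le\delta$, and *far* otherwise. For $z_b\in Q$, put $c_b=(1-\epsilon)c(z_b)$. We choose a deviation $q(\mu)$ for each $\mu\in Q$ so that $Z=e^{G_{\mu,q(\mu)}/c_b}-1$ satisfies

$$|Z|\le Ba,\qquad|\mathbb E_\mu Z|\le Ba^2,\qquad\mathbb E_\mu Z\ge\kappa a^2\ \text{ if }b\text{ is near }\mu,\tag{8}$$

with constants $B,\kappa>0$.

In the local case, take $q(\mu)=\mu+au$, where $\Sigma Hu=v(\mu)u$ and $u^\top Hu=1$. Then (2) gives (8).

In the global case, let $q(\mu)$ maximize $\mathbb E_\mu\exp\big(G_{\mu,q}/((1-\epsilon)s(\mu))\big)$. The maximum is continuous in $\mu$ and exceeds one, so it does so uniformly on $Q$. A small $\delta$ then gives (8). It also ensures $s(\mu)\le(1+\epsilon)s(z_b)$ for near cells.

Finally, fix a constant $\alpha>0$ with $4\alpha B\le1$ and $8\alpha B^2\le\kappa$. In the global case, also require $1-2\alpha\ge e^{-\epsilon\sigma/(2\bar c)}$.

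**State.** Each cell is *closed* or *open*, and each open cell has a permanent *leader*. Cells with $z_b\notin Q$ start open with leader $0$. The others start closed with weights $w_{b,k}=1$ for $1\le k\le K$. Put $W_b=\sum_kw_{b,k}$.

On round $t$, the adversary chooses $\mu_t\in Q$ attaining

$$g_t=\max_{\mu\in Q}\ \min\Big\{\rho^2/\epsilon,\ \min_{b\text{ open}}d(\mu,z_b)\Big\}.$$

A set $\mathcal D_t\subseteq\{1,\dots,K\}$, specified below, advises $q(\mu_t)$. All other experts, including expert $0$, advise $\mu_t$. The label is drawn from $\mu_t$, independently of the forecast.

A *visit* to $b$ is a round whose forecast lies in $b$ while $b$ is closed. On a visit, multiply $w_{b,k}$ by $1+Z$ for every $k\in\mathcal D_t$. There is one exception: a far visit in the global case sets these weights to zero. Weights change in no other way. So whenever $w_{b,k}>0$, the total gain of expert $k$ over expert $0$ on the visits to $b$ is $c_b\ln w_{b,k}$.

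Let $n_b$ and $m_b$ count near and far visits. Define

$$\Psi_b=\frac K{W_b}\exp\Big(\frac{\alpha\kappa a^2}8n_b-\frac{\epsilon\sigma}{2\bar c}m_b\Big),\qquad\Omega_b=\sum_{b'\ne b}\sum_k(w_{b,k}w_{b',k})^{1-2\epsilon},$$

where $b'$ ranges over the initially closed cells. After every round, each closed cell opens under the first of these conditions that holds, if any does.

1. Some $w_{b,k}\ge K^{1-2\epsilon}$. One such $k$ becomes the leader.
2. $\sigma m_b\ge\bar c\Lambda$. The leader is $0$.
3. $\Psi_b\ge K^{\epsilon/2}$, or we are in the global case and $\Omega_b\ge MK^{1+\epsilon}$. The leader is $0$, and we say that $b$ *fails*.

Every closed cell therefore satisfies

$$K^{1-\epsilon}e^{\alpha\kappa a^2n_b/8}\le W_b\le K^2,\qquad\max_kw_{b,k}\le K^{-\epsilon}W_b.\tag{9}$$

By (9) and condition 2, each cell receives $O(\Lambda/a^2)$ visits. The total number of visits is $O(T\rho^2/a^2)=o(T)$ on every transcript.

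**Choosing who deviates.** In the local case, *protect* the leaders of the open cells near $\mu_t$. In the global case, protect all leaders. We claim that protected experts hold at most half the weight of each closed cell.

In the local case there are $O(\Lambda^{2D})$ near cells, so this follows from (9). In the global case, a leader $k\ne0$ of $b'$ has $w_{b',k}^{1-2\epsilon}\ge K^{1-4\epsilon}$. In a closed cell $b$ we also have $w_{b,k}\le K^{2\epsilon}w_{b,k}^{1-2\epsilon}$. Hence the protected weight in $b$ is at most

$$K^{6\epsilon-1}\Omega_b\le MK^{7\epsilon}\le K^{1-\epsilon}/2.$$

The last step holds for $\epsilon$ small relative to $\gamma$, since $M=O(T^{D/(D+2)})$.

Choose $\mathcal D_t$ among the unprotected experts so that

$$f_b:=\frac1{W_b}\sum_{k\in\mathcal D_t}w_{b,k}\in[\alpha/4,2\alpha].\tag{10}$$

We require this for all near closed cells in the local case, and for all closed cells in the global case. Either way there are at most $K$ constraints. Include each unprotected expert independently with probability $\alpha$. By (9) and Hoeffding's inequality, each constraint is violated with probability at most $2e^{-\alpha^2K^\epsilon/8}$. So a suitable set exists.

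**Failures are rare.** Condition on the past and on the current forecast. We use $(1+z)^{-1}\le1-z+2z^2$ for $|z|\le1/2$. A near visit multiplies $W_b$ by $1+f_bZ$, and (8) and (10) give

$$\mathbb E(1+f_bZ)^{-1}\le1-f_b\kappa a^2+2f_b^2B^2a^2\le e^{-\alpha\kappa a^2/8}.$$

In the local case, a far visit multiplies $1/W_b$ by $1+O(a^2)$ in expectation. In the global case it multiplies $1/W_b$ by at most $(1-2\alpha)^{-1}$. Both factors are at most $e^{\epsilon\sigma/(2\bar c)}$. Thus $\Psi_b$ is a nonnegative supermartingale starting at one.

In the global case, $c_b/(1-2\epsilon)>(1+\epsilon)s(z_b)\ge s(\mu_t)$ on near visits. By Lemma 1, no visit increases $w_{b,k}^{1-2\epsilon}$ in expectation. Only one cell changes per round, so $\Omega_b$ is a nonnegative supermartingale starting at no more than $MK$.

By Ville's inequality, each cell fails with probability at most $2K^{-\epsilon/2}$.

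**Regret.** Assign to each forecast the leader of its cell, or expert $0$ if the cell never opens. The regret of this selector has three parts.

First, on a visit, the regret to expert $0$ has conditional mean $d(\mu_t,p_t)\ge0$. This is at least $\sigma$ on a far visit. In expectation it supplies $\bar c\Lambda$ for every cell opened under condition 2.

Second, a cell opened under condition 1 has a leader whose gain over expert $0$ on its visits is at least $(1-3\epsilon)c(z_b)\Lambda$.

Third, consider a forecast in an open cell. Its leader was fixed before the round. If the leader does not deviate, the conditional mean regret is $d(\mu_t,p_t)\ge g_t-\epsilon\rho^2$ by (7). If it deviates, we are in the local case and the cell is far. The conditional mean is then at least $\sigma-O(a^2)\ge g_t$.

The sequence $g_t$ is nonincreasing and bounded by $\rho^2/\epsilon$. There are $o(T)$ visits and, in expectation, $o(M)$ failures. With $g=g_{T+1}$, we obtain

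$$\mathbb E\,\mathrm{SwapReg}_T\ge\mathbb E\Big[Tg+(1-3\epsilon)\Lambda\sum_{b\text{ open},\ z_b\in Q}c(z_b)\Big]-(\epsilon+o(1))T\rho^2.$$

If $g=\rho^2/\epsilon$, the bracket is at least $T\rho^2/\epsilon$. Otherwise the open representatives $r$-cover $Q$ for $r=\sqrt{2g}=o(1)$. By Lemma 2, the bracket is then at least

$$\frac{Tr^2}2+(1-4\epsilon)\Lambda\theta_D\mathsf I(c\mathbf 1_Q)r^{-D}\ge(1-4\epsilon)\,\mathsf C(c\mathbf 1_Q)\,T\rho^2.$$

Taking $\epsilon$ small proves the bound. In the local case, the advice is within $O(a)$ of $Q$, and only cells with $z_b\in Q$ have nonzero leaders. □

## 5 Black-Box Optimality of the Regression Reduction

This section and the next use binary half-Brier loss. Say that $\mathcal H$ has *regression regret $R$* if a deterministic regressor with values in $[0,1]$ has regret at most $R$ to $\mathcal H$ on every sequence of length at most $T$.

**Theorem 7 (Black-box constant).** *If $R\to\infty$ and $R=o(T)$, then*

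$$\sup_{\mathcal H\text{ with regression regret }R}V_T(\mathcal H)=\big(3\cdot2^{-5/3}+o(1)\big)T^{1/3}R^{2/3}.$$

*The algorithm of Dewasurendra (2026) attains the upper bound.*

*Proof.* That algorithm keeps one regressor at each point $i/N$ and updates only the one it plays. On each round it does one of two things. It may play an endpoint whose regressor predicts that endpoint, which costs nothing relative to the regressor. Otherwise it finds adjacent points $p<p'$ whose regressors predict $p+u$ and $p'-u'$, with $u\ge0$ and $u'>0$. It plays them with probabilities proportional to $u'$ and $u$. For either label, its expected excess loss over the sampled regressor is

$$\frac{uu'}{u+u'}\Big(\frac1N-\frac{u+u'}2\Big)\le\frac1{8N^2}.$$

Hence $\mathbb E\,\mathrm{SwapReg}_T\le(N+1)R+T/(8N^2)$. Take $N=\lceil(T/(4R))^{1/3}\rceil$.

For the lower bound, we supply more experts where they are cheaper. Here $v(\mu)=\mu(1-\mu)$. Choose disjoint closed intervals $U_1,\dots,U_J\subset(0,1)$ on each of which $v$ varies by a factor of at most $1+\epsilon$. Choose them so that their interiors contain closed intervals $Q_j$ of total length at least $1-\epsilon$. Put

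$$c_j=\max_{U_j}v,\qquad K_j=\lfloor e^{(R-J)/c_j}\rfloor.$$

A context of type $j$ is a tuple $(q_0,\dots,q_{K_j})$ with entries in $U_j$. Hypothesis $h_{j,k}$ returns $q_k$ on contexts of type $j$ and $q_0$ on all others.

To bound the regression regret, consider the curve $q\mapsto(e^{-q^2/(2c_j)},e^{-(1-q)^2/(2c_j)})$ on $U_j$. Its slope is $-\frac{1-q}qe^{(2q-1)/(2c_j)}$. The slope is nondecreasing in $q$ because $q(1-q)\le c_j$, while the first coordinate decreases. So the curve is the graph of a concave function, and every mixture of its points is dominated by a point on it.

Vovk's aggregating algorithm therefore applies on type $j$ with learning rate $1/c_j$. Its regret to an index of prior weight $\nu$ is at most $c_j\ln(1/\nu)$. Run one copy per type, with weight $1/2$ on index $0$ and $1/(2K_j)$ on every other index. The total regret to $h_{j,k}$ is at most $c_j\ln K_j+\frac J4\ln2\le R$.

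Now run the local adversary of Proposition 6 on $Q_j$ for $\lfloor|Q_j|T\rfloor$ rounds, for each $j$ in turn. On the remaining rounds, let all advice equal the true mean. Use the selector of phase $j$ on $U_j$, and $h_{1,0}$ elsewhere. During phase $j$, every forecast outside $U_j$ is then compared with $q_0$, so the bounds for the phases add. Since $\mathsf I(v\mathbf 1_{Q_j})\ge c_j|Q_j|/(1+\epsilon)$, phase $j$ contributes at least

$$(1-O(\epsilon))\cdot\frac32\Big(\frac{|Q_j|R}2\Big)^{2/3}(|Q_j|T)^{1/3}.$$

Sum over $j$ and let $\epsilon\to0$. □

## 6 An Adaptivity Gap for Two Hypotheses

In Theorem 3, erasing leads changes only the constant, because small deviations remain available to the adversary. When hypotheses either agree or differ substantially, erasure changes the exponent. Let

$$\mathcal X=\{0\}\cup[1/2,3/4],\qquad\mathcal H_2=\{x\mapsto x,\ x\mapsto0\}.$$

**Theorem 8 (Adaptivity gap).** *For half-Brier loss,*

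$$V_T(\mathcal H_2)=\Theta(T^{1/7}),\qquad V_T^{\rm obl}(\mathcal H_2)=O(\log^4T).$$

Let $R_p$ be the regret to $x\mapsto x$ in bucket $p$. The lead of the zero hypothesis over $x\mapsto x$ in that bucket is $S_p=\sum_{t:p_t=p}(x_t^2/2-x_ty_t)$. Thus

$$\mathrm{SwapReg}_T=\sum_p\big[R_p+(S_p)_+\big].\tag{11}$$

### 6.1 Adaptive lower bound

Put $j=\lfloor T^{1/7}\rfloor$ and divide $[1/2,3/4]$ into $4j^3$ equal cells. A cell is *fresh* until a forecast first lands in it. It then becomes *hot* if the label is $0$, and *spent* otherwise. A hot cell that receives another forecast becomes spent.

The adversary continues while fewer than $j$ cells are hot and fewer than $j^3$ are not fresh. Fewer than $3j^3$ cells then have index within $j^2$ of a hot cell, so some fresh cell does not. The adversary presents its midpoint as $x_t$ and draws $y_t\sim\mathrm{Ber}(x_t)$. After stopping, it plays $(x,y)=(0,0)$, on which the regret to either hypothesis is nonnegative.

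Let $n_0$ count the hot cells when the adversary stops or the horizon ends. Let $n_1,n_2,n_3$ count the forecasts up to that time that land in fresh cells, in hot cells, and elsewhere. Select the zero hypothesis on the $n_0$ hot cells and $x\mapsto x$ elsewhere.

Each hot cell has lead at least $1/8$. A forecast has conditional mean regret $(p_t-x_t)^2/2$ to $x\mapsto x$. The distance $|p_t-x_t|$ is at least $1/(16j)$ for forecasts counted by $n_2$, and at least $1/(32j^3)$ for those counted by $n_3$. Therefore

$$\mathbb E\,\mathrm{SwapReg}_T\ge\mathbb E\Big[\frac{n_0}8+\frac{n_2}{512j^2}+\frac{n_3}{2048j^6}\Big].$$

The label is $0$ with conditional probability at least $1/4$, so $\mathbb E[n_0+n_2]\ge\mathbb En_1/4$. The right side is therefore at least a constant times

$$\mathbb E\Big[n_0+\frac{n_1}{j^2}+\frac{n_1+n_2+n_3}{j^6}\Big].$$

On every transcript, $n_0=j$, or $n_1=j^3$, or $n_1+n_2+n_3=T\ge j^7$. The bracket is always at least $j$. □

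### 6.2 Adaptive upper bound

Both upper bounds share part of a rule. Given $x$ and $\mu$, play $0$ if $x=0$ or $\mu\le1/5$. Otherwise play $1/3$ if $\mu<2/5$. The remaining rounds are *fine*, and on them we play a dyadic rational in $(0,1)$.

In buckets $0$ and $1/3$, each regret increment is either identically zero or has mean at most $-1/360$. On a fine round, the increment of $S_p$ has mean $x(x/2-\mu)\le-1/80$. All increments lie in $[-1/2,1/2]$. So there are constants $\lambda\in(0,1]$ and $\beta>0$ such that every one of these increments $Z$ that is not identically zero satisfies

$$\mathbb Ee^{\lambda Z}\le e^{-\beta}.\tag{12}$$

Let $\Phi'$ be the sum of $\lambda^{-1}e^{\lambda\cdot\text{regret}}$ over both hypotheses and the buckets $0$ and $1/3$. It dominates their contribution to (11), starts at $O(1)$, and does not grow in expectation. On a fine round, $R_p$ grows by at most $(p-\mu)^2/2$ in expectation.

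Let $j$ be the power of two with $j\le T^{1/7}<2j$. The fine buckets are the midpoints of the dyadic intervals of length $j^{-3}$. Give bucket $p$ the *level*

$$i(p)=\lceil\lambda(S_p)_+/\ln4\rceil,$$

which rises by at most one per round. A bucket of level $i\ge1$ *claims* the dyadic interval of length $\min\{2^i/j,1\}$ containing it. On a fine round, play a bucket of highest level among those claiming $\mu$. If there is none, play the midpoint of the length-$j^{-3}$ interval containing $\mu$.

A claimant satisfies $(p-\mu)^2/2\le2e^{\lambda S_p}/j^2$. Put $C_1=2/(1-e^{-\beta})$ and

$$\Phi=\Phi'+\sum_{p\text{ fine}}R_p+\frac{C_1}{j^2}\sum_{p\text{ fine}}e^{\lambda S_p}.$$

By (12), the expected decrease of the last sum pays for playing a claimant. Lemma 5 gives $\mathbb E\Phi_T\le O(1)+C_1j+Tj^{-6}=O(j)$.

It remains to bound the leads. For each $i\ge0$, a dyadic interval of length $\min\{2^i/j,1\}$ contains at most one bucket of level above $i$. To see this, suppose a bucket rises from $i$ to $i+1$. It was the answer to some $\mu$ in its interval of that length. Any other bucket there with level above $i$ would have claimed $\mu$ with higher priority.

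Summing over $i$ gives $\sum_pi(p)\le2j+\max_pi(p)$. Hence $\sum_{p\text{ fine}}(S_p)_+\le O(j)+\max_{p\text{ fine}}(S_p)_+$. Since $\ln z\le z$, the maximum is at most $O(1+\ln j)$ plus the last term of $\Phi$. Thus $\mathrm{SwapReg}_T\le\Phi_T+O(j)$. □

### 6.3 Oblivious upper bound

Rounding contexts to multiples of $1/(4T)$ changes (1) by $O(1)$ and leaves finitely many sequences. By the minimax theorem, it suffices to handle each known distribution over these sequences. Let $\mu_t=\Pr(y_t=1\mid x_{\le t},y_{<t})$, and treat rounds that are not fine as above.

On fine rounds we refine a dyadic grid, as Huang et al. (2026) do, but at random times. Put $m=\lceil\log_2T\rceil$ and $L=\lceil2\beta^{-1}\ln T\rceil$. Every dyadic interval $I\subseteq[0,1]$ of depth at most $m$ has its midpoint as a bucket. It also has an independent delay $\tau_I$, uniform on $\{0,\dots,1/|I|-1\}$.

Let $N_I$ count the fine rounds with $\mu_t\in I$, including the current round. Let $n_I$ count the plays of its midpoint. Call $I$ *active* when $N_I>\tau_I$. The root is active on every fine round. Among active intervals containing $\mu_t$, play the longest with $n_I<L$. If there is none, play the shortest.

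An interval is played at most $L$ times under the first clause. Above the bottom depth, the second clause plays it only when its child containing $\mu_t$ is inactive. Hence $n_I\le L+4/|I|$ for these intervals, and

$$\mathbb E\sum_{p\text{ fine}}R_p\le\mathbb E\sum_In_I|I|^2\le2L+4m+1.$$

Write $S_I$ for the lead at the midpoint of $I$. By (12), $e^{\lambda S_I+\beta n_I}$ is a supermartingale. So $\mathbb E[(S_I)_+\mathbf 1\{n_I\ge L\}]\le T^{-2}/\lambda$, which sums to $O(1)$ over all intervals.

Suppose instead that $0<n_I<L$ at the end. Then $(S_I)_+\le L$. On each of the last $N_I-\tau_I$ fine rounds with $\mu_t\in I$, the first clause played $I$ or one of its ancestors. Therefore

$$1\le N_I-\tau_I\le L(m+1).$$

The final value of $N_I$ depends only on the sequence, so it is independent of $\tau_I$. This event thus has probability at most $L(m+1)|I|$. Summing over $I$ bounds the remaining expected leads by $L^2(m+1)^2=O(\log^4T)$. This proves Theorem 8. □

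## 7 Discussion and Limitations

The regression reduction charges each bucket its full regression regret. If only a bound on that regret is known, the charge is asymptotically exact. For a specific class it can be too large by a constant factor, as in Theorem 3, or by a power of $T$, as in Theorem 8. In the last example, the polynomial part of the regret comes entirely from the adversary's access to past forecasts.

Several questions remain. For smooth losses, Theorem 3 only brackets the constant between its two ranges of $K$. In the binary case this window runs from $T^{2/9}$ to $T^{1/3}$, and we do not claim that either endpoint is sharp. We do not obtain constants for fixed $K$, for nonparametric regret curves, or for oblivious adversaries. Finally, the oblivious forecaster is nonconstructive and $\mathcal H_2$ is not convex. We do not know whether a convex class can have a polynomial adaptivity gap.

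## A Price Details

We first prove Lemma 1. By Jensen's inequality, the condition defining $s(\mu)$ is preserved when $c$ increases. For log loss, $\mathbb E_\mu e^{G_{\mu,q}}\le1$ everywhere, and $H=\Sigma^{-1}$ in the interior. With (2), this gives $v=s=1$ there.

Now let the loss be smooth. The function $v$ is continuous, and it is positive in the interior because $\Sigma$ is nonsingular there. If $v(\mu)>0$, a solution of $\Sigma Hu=v(\mu)u$ lies in the range of $\Sigma$. Small multiples of it keep $\mu+u$ in $\Delta$, so (2) gives $s\ge v$.

For $c>\max v$, (2) verifies the defining condition when $q$ is close to $\mu$. For all other $q$, the gain is bounded and its mean is bounded above by a negative constant. Hoeffding's lemma handles these $q$ for large $c$. Thus $s$ is finite.

The sets $\{s\le c\}$ are closed, so $s$ is lower semicontinuous. For upper semicontinuity, let $c>s(\mu)\ge v(\mu)$. By (2), the condition holds at $(\mu',q)$ when both points lie in a small neighborhood of $\mu$. For $q$ outside it, consider the convex function $t\mapsto\ln\mathbb E_\mu e^{tG_{\mu,q}}$. It vanishes at zero, has negative derivative there, and is nonpositive at some $t>1/c$. It is therefore negative at $1/c$. By compactness, the condition holds for all $q$ when $\mu'$ is close to $\mu$.

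At $\mu=(t,\dots,t)$ we have $v=O(t)$. Advising the vertex $e_1$ gains $d(e_1,\mu)=\Omega(1)$ with probability $t$. This forces $s=\Omega(1/\ln(1/t))$, so $s>v$ for small $t$. □

We next evaluate the constants. For half-Brier loss, $\mathsf I(v)=1/6$. The inequality of Kearns and Saul (1998), proved in Berend and Kontorovich (2013), states that for all real $t$,

$$\mathbb E_\mu e^{t(Y-\mu)}\le e^{c^*t^2/2},\qquad c^*=\frac{1-2\mu}{2\ln((1-\mu)/\mu)}.$$

Since $G_{\mu,\mu+u}=u(Y-\mu)-u^2/2$, this gives $s\le c^*$. For $\mu\ne1/2$, the advice $q=1-\mu$ has gain $\pm(1-2\mu)/2$ and violates the defining condition for every $c<c^*$. Hence $s=c^*$. Substituting $\mu=1/(1+e^{2t})$ and integrating by parts gives

$$\mathsf I(s)=\frac18\int_0^\infty\frac{\tanh^2t}{t^2}\,dt=\frac{7\zeta(3)}{4\pi^2}.$$

The last equality follows by summing the residues $-2/t_n^3$ at $t_n=i\pi(n+\frac12)$, $n\ge0$.

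For log loss, put $\mu_0=1-\sum_{j\ge1}\mu_j$. Then $\det H=\prod_{j=0}^D\mu_j^{-1}$, so $\mathsf I(1)=\pi^{(D+1)/2}/\Gamma((D+1)/2)$. Corollary 4 follows.

## B Covering Details

A bounded Jordan measurable set $E$ of positive volume has covering number $(\theta_D\operatorname{vol}E+o(1))r^{-D}$ by radius-$r$ balls (Kolmogorov and Tikhomirov, 1959). For the ellipsoids $\{u:u^\top H_0u\le r^2\}$, a linear change of variables multiplies this by $\sqrt{\det H_0}$.

Choose finitely many disjoint closed cubes in the interior of $Q$ that carry all but $\epsilon$ of its measure under $\sqrt{\det H}\,d\mu$. Make them so small that, on a neighborhood of each, $c$ and $H$ are within factors $1\pm\epsilon$ of fixed values $c_0$ and $H_0$. On such a neighborhood,

$$d(\mu,p)=(1\pm\epsilon)\,\tfrac12(p-\mu)^\top H_0(p-\mu).$$

Since $d(\mu,p)=\Omega(|p-\mu|^2)$, for small $r$ the points of a cover that serve different cubes are distinct and lie in $Q$. Sum the covering numbers with weights $c_0$ and let $\epsilon\to0$. This proves the second part of Lemma 2.

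For the first part, choose the cubes in the interior of $\Delta$ and cover them optimally. It remains to cover the leftover set with $O(\epsilon)r^{-D}$ points. For a smooth loss, a grid of mesh proportional to $r$ suffices.

For log loss, let $h=r/\sqrt{8(D+1)}$ and $\tilde p_j=h^2(\lfloor\sqrt{\mu_j}/h\rfloor+1)^2$ for $0\le j\le D$. Let $p$ be $\tilde p$ normalized to sum to one. Using $\ln z\le z-1$,

$$d(\mu,p)\le\sum_j\frac{(\mu_j-\tilde p_j)^2}{\tilde p_j}\le4(D+1)h^2=\frac{r^2}2.$$

The map $\mu\mapsto(\sqrt{\mu_j})_j$ sends the leftover set to a Jordan measurable subset of the unit sphere with area $O(\epsilon)$. For small $h$, this subset meets $O(\epsilon)h^{-D}$ cubes of mesh $h$, and each cube yields one forecast. □
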